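\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal R}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbf K}
\newcommand{\D}{\mathcal D}
\newcommand{\Ha}{\mathcal H^1}
\newcommand{\En}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\hat F_n}
\newcommand{\sums}{\sum_{k\in\K^*}}
\newcommand{\br}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Residuals from an inverse regression with edges]
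{A L\'evy--Khintchine formula for the residuals from an inverse regression with edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the residuals of the spectral cutoff estimator in the regression model of computed tomography when the image has edges. For bounded images of bounded variation we derive a uniform expansion of the residual distribution function. The edges act on the error distribution through the generator of a L\'evy process: curved edges give its diffusion part and straight edges its jump part. For normal errors and an image with edges, the known functional central limit theorem holds for asymptotically exactly one bandwidth if no edge is straight, and for no bandwidth otherwise. A combination of three bandwidths restores it in all cases. For a generic convex polygon, the limit determines the number and the lengths of the sides.
\end{abstract}

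\maketitle

\section{Introduction}\label{intro}

Computed tomography (CT) recovers a slice of a body from the attenuation of X-rays. What one looks for in such a slice are mostly the boundaries of organs, bones and implants, across which the attenuation jumps. A statistical description of the scan is the inverse regression model
\begin{equation}\label{model}
Y_k=\R g(z_k)+\eps_k,\qquad k\in\K .
\end{equation}
Here $g$ is the image, a function on the unit disc, and the $n$ design points $z_k$ label the rays. The errors are independent and centred, with common distribution function $F$, density $f$ and variance $\sigma^2$. Writing $\omega=(\cos\phi,\sin\phi)$, $\omega^\perp=(-\sin\phi,\cos\phi)$ and $c(s)=\sqrt{1-s^2}$, the normalized Radon transform is
\begin{equation}\label{radon}
\R g(s,\phi):=\frac{Xg(s,\phi)}{2c(s)},\qquad
Xg(s,\phi):=\int_{-c(s)}^{c(s)}g(s\omega+u\omega^\perp)\,du .
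\end{equation}

Assumptions on the errors are checked by means of the residuals $\hat\eps_k=Y_k-\R\hat g(z_k)$ and their weighted empirical distribution function
\begin{equation}\label{edf}
\hF(t):=\sum_{k\in\K}w_k\ind\{\hat\eps_k\le t\},\qquad t\in\RR .
\end{equation}
\citet{KBCD} take for $\hat g$ the spectral cutoff estimator with bandwidth $t_n$ and prove that $\sqrt n(\hF-F)$ converges to a centred Gaussian process. Results of the same kind are known in direct regression (see \citealp{AVK}, and \citealp{NVK}, among others) and for convolution operators \citep{CBD}. All of these works require a smooth regression function. In \citet{KBCD} the image is at least twice continuously differentiable.

We ask what the edges of an image do to the distribution of the residuals. Our answer covers every bounded image of bounded variation that is Lipschitz near the rim of the disc, and every bandwidth with $t_n\to\infty$ and $t_n=o(\sqrt n)$. Uniformly in $t$ and up to terms of smaller order,
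\begin{equation}\label{informal}
\hF(t)\approx\sum_{k\in\K}w_k\big[\ind\{\eps_k\le t\}+\eps_kf(t)\big]
+\frac{4t_n^2}{\pi^2n}\Big(tf(t)+\frac{\sigma^2}2f'(t)\Big)+\frac1{t_n^2}\mathcal L_gF(t).
\end{equation}
The operator $\mathcal L_g$ is the generator of a symmetric L\'evy process, which we compute. Its diffusion coefficient is a weighted length of the curved edges of $g$. Its L\'evy measure is a sum over the straight edges. Nothing else about the image matters.

The sizes of the last two terms in \eqref{informal} have a product of order $1/n$. Images with edges thus lie exactly on the boundary of the central limit theorem: both terms can be made of order $n^{-1/2}$, but they cannot both be made smaller. We determine all cases in which they cancel, and we show how to remove them without knowledge of $g$ or $F$.

Parts of \eqref{informal} have precedents. The middle term is the analogue of the overfitting bias that \citet{Mammen} describes in linear models of growing dimension (see also \citealp{CL}). Those models are correctly specified, so that the last term is absent. The variance of our L\'evy process is given by a counterpart, for Zernike expansions, of formulas that recover the squared jumps of a function of bounded variation from its difference quotients \citep{Pol} or from its Fourier transform \citep{BG}. Such quadratic quantities treat straight and curved edges alike. The distinction appears only in the full distribution of the truncation error, for which we know of no earlier limit theorem. The profile of the reconstructed image near an edge is a different object, studied for instance by \citet{Kat}.

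Section \ref{sec2} introduces the estimator and the class of images, and Section \ref{sec3} states the results. They are proved in Appendix \ref{ApA}. Appendix \ref{ApB} contains the estimates that control the discreteness of the design.

\section{Estimation of an image with edges}\label{sec2}

The transform, the design and the estimator are those of \citet{KBCD}. We recall them briefly and then describe the images.

\subsection{The Radon transform}

The point $(s,\phi)$ of the detector space $\D=[0,1]\times[0,2\pi]$ stands for the line $\ell(s,\phi)=\{x:x\cdot\omega=s\}$. We equip $\D$ with the probability measure $d\lambda=2\pi^{-2}c(s)\,ds\,d\phi$ and write $\|\cdot\|$ for the norm of $L^2(\D,\lambda)$. Let $U_m$ be the Chebyshev polynomials of the second kind. The functions
\[
\psi_{(l,m)}(s,\phi):=U_m(s)e^{il\phi},\qquad m\in\mathbb N_0,\quad l\in\{-m,-m+2,\dots,m\},
\]
are orthonormal in $L^2(\D,\lambda)$. The normalized Zernike polynomials $\varphi_{(l,m)}$ form an orthonormal basis for the uniform distribution on the disc, and those with $m\le T$ span the polynomials of degree at most $T$. The singular value decomposition of $\R$ is $\R\varphi_{(l,m)}=(m+1)^{-1/2}\psi_{(l,m)}$; see \citet{JS}.

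Let $V_T$ be the space of real functions in the span of the $\psi_{(l,m)}$ with $m\le T$. The orthogonal projection $\mathcal P_T$ onto $V_T$ has the real symmetric kernel
\[
K_T(z,z'):=\sum_{m\le T}\sum_l\psi_{(l,m)}(z)\overline{\psi_{(l,m)}(z')}.
\]

\subsection{Design and estimator}

We cut $\D$ into $n=pq$ rectangles $B_k$, $k\in\K$, with sides $1/q$ in $s$ and $2\pi/p$ in $\phi$. The weight in \eqref{edf} is $w_k=\lambda(B_k)$, and $z_k=(s_k,\phi_k)$ is the centre of mass of $B_k$ with respect to $\lambda$. The spectral cutoff estimator is
\[
\hat g:=\sum_{m\le t_n}\sum_l\sqrt{m+1}\,\varphi_{(l,m)}\sum_{k\in\K}w_k\overline{\psi_{(l,m)}(z_k)}\,Y_k ,
\]
so that $\R\hat g=\sum_kw_kY_kK_{t_n}(\cdot,z_k)$.

\begin{assumption}\label{as1}
The ratio $p/q$ is bounded away from $0$ and $\infty$. The bandwidths $t_n\in\mathbb N$ are deterministic, with $t_n\to\infty$ and $t_n=o(\sqrt n)$.
\end{assumption}

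The last condition says that the number of fitted coefficients is $o(n)$.

\subsection{Images of bounded variation}\label{secBV}

\begin{definition}
The class $\mathcal G$ consists of all sums $g=g_0+g_1$, where $g_1$ is Lipschitz on the closed unit disc and $g_0\in BV(\RR^2)$ is bounded and has compact support in the open unit disc.
\end{definition}

This class contains the usual piecewise constant phantoms. By Markov's inequality for polynomials it also contains the classes $\mathfrak O(v)$, $v\ge3$, of \citet{KBCD}.

We use the following standard facts \citep[Section 3.7]{AFP}, in which $\Ha$ is the length measure. For $\Ha$-almost every $x$, the functions $v\mapsto g_0(x+\delta v)$ converge in $L^1_{loc}$ as $\delta\to0$. The limit is either constant, or it takes two different values $g^\pm(x)$ on two half planes $\{\pm v\cdot\nu(x)>0\}$, where $|\nu(x)|=1$. The points of the second kind form the \emph{jump set} $J_g$, and we put $[g]=g^+-g^-$. The gradient $Dg_0$ is a finite vector measure that equals $[g]\nu\,\Ha$ on $J_g$. Moreover,
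\[
|Dg_0|(S)=0\quad\text{if }\Ha(S)<\infty\text{ and }\Ha(S\cap J_g)=0 .
\]
We take $g_0(x)$ to be the constant limit, or $(g^++g^-)/2$ on $J_g$. Radial mollifications then converge to $g_0$ at $\Ha$-almost every point, and \eqref{radon} is defined for every line.

The \emph{edge energy} of a Borel set $S$ is
\begin{equation}\label{energy}
\En_g(S):=\frac1{2\pi^2}\int_{S\cap J_g}[g]^2\sqrt{1-(x\cdot\nu(x))^2}\,d\Ha(x),\qquad \En_g:=\En_g(\RR^2).
\end{equation}
We say that $g$ \emph{has edges} if $\En_g>0$, that is, if $\Ha(J_g)>0$. Let $\mathfrak L_g$ be the countable set of lines $\ell$ with $\Ha(J_g\cap\ell)>0$. We call the part of $J_g$ on these lines \emph{straight} and the rest \emph{curved}; no curvature is assumed to exist. The curved part enters our results only through the number
\[
a_g:=\En_g\Big(\RR^2\setminus\bigcup_{\ell\in\mathfrak L_g}\ell\Big).
\]

On a line $\ell=\ell(s,\phi)\in\mathfrak L_g$, parametrized by $u\mapsto s\omega+u\omega^\perp$, we have $Dg_0=\omega\,j_\ell(u)\,du$, where $j_\ell$ is the jump across $\ell$. Define
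\begin{equation}\label{profile}
\Gamma(y):=\int_1^\infty\frac{\sin(ry)}r\,dr,\qquad
W_\ell(y_1,y_2):=\frac1{2\pi c(s)}\int\Gamma(uy_2-y_1)\,j_\ell(u)\,du .
\end{equation}
The function $\Gamma$ is the profile of the Gibbs phenomenon. For Borel sets $S\subset\RR\setminus\{0\}$ let
\begin{equation}\label{levy}
\Pi_\ell(S):=\frac{2c(s)^3}{\pi^2}\operatorname{Leb}\{y\in\RR^2:W_\ell(y)\in S\},\qquad
\Pi_g:=\sum_{\ell\in\mathfrak L_g}\Pi_\ell .
\end{equation}
The parameters $(-s,\phi+\pi)$ describe the same line and give the same $\Pi_\ell$. The functions $W_\ell$ are odd and uniformly bounded, so $\Pi_g$ is symmetric and has bounded support.

\section{The empirical process of residuals}\label{sec3}

We begin with a deterministic result on the values of the truncation error
\[
b_T:=\mathcal P_T\R g-\R g .
\]

\begin{theorem}\label{thm1}
Let $g\in\mathcal G$. For every bounded continuous function $\chi$,
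\begin{equation}\label{LK}
\lim_{T\to\infty}T^2\int_\D b_T^2\,\chi(b_T)\,d\lambda=a_g\chi(0)+\int y^2\chi(y)\,\Pi_g(dy).
\end{equation}
Moreover, $\int y^2\,\Pi_\ell(dy)=\En_g(\ell)$ for every $\ell\in\mathfrak L_g$, and $T^2\|b_T\|^2\to\En_g$.
\end{theorem}

The intuition is as follows. A smooth curved edge causes an error of size $T^{-1/2}$ on the nearly tangent lines, which have measure $T^{-1}$. A straight edge causes an error of size $1$ on the lines that nearly contain it, which have measure $T^{-2}$. The mean squares are of the same order, but the first situation is that of a normal limit and the second that of a Poisson limit.

\begin{assumption}\label{as2}
The density $f$ is twice continuously differentiable, and $f$, $f'$ and $f''$ are $\mathcal O(|t|^{-18})$ as $|t|\to\infty$.
\end{assumption}

We define
\begin{align*}
\mathcal L_gF(t)&:=\frac{a_g}2f'(t)+\int\big[F(t+y)-F(t)-yf(t)\big]\,\Pi_g(dy),\\
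\mathcal MF(t)&:=tf(t)+\frac{\sigma^2}2f'(t).
\end{align*}

\begin{theorem}\label{thm2}
Let $g\in\mathcal G$ and let Assumptions \ref{as1} and \ref{as2} hold. Then
\[
\sup_{t\in\RR}\Big|\hF(t)-\sum_{k\in\K}w_k\big[\ind\{\eps_k\le t\}+\eps_kf(t)\big]
-\frac{4t_n^2}{\pi^2n}\mathcal MF(t)-\frac{\mathcal L_gF(t)}{t_n^2}\Big|
=o_P\Big(\frac{t_n^2}n+\frac1{t_n^2}\Big).
\]
\end{theorem}

The assumptions of Theorem \ref{thm2} are in force for the rest of this section. Let $G$ be the centred Gaussian process with covariance
\begin{equation}\label{cov}
\frac{32}{3\pi^2}\operatorname{Cov}\big(\ind\{\eps\le t\}+\eps f(t),\ \ind\{\eps\le \tilde t\}+\eps f(\tilde t)\big).
\end{equation}
We write $\rightsquigarrow$ for weak convergence in $\ell^\infty(\RR)$.

\begin{corollary}\label{cor1}
Suppose that $t_n^2/\sqrt n\to\gamma\in[0,\infty]$.
\begin{enumerate}
\item If $\gamma=0$, then $t_n^2(\hF-F)\to\mathcal L_gF$ uniformly, in probability.
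\item If $0<\gamma<\infty$, then $\sqrt n(\hF-F)\rightsquigarrow G+4\pi^{-2}\gamma\,\mathcal MF+\gamma^{-1}\mathcal L_gF$.
\item If $\gamma=\infty$, then $nt_n^{-2}(\hF-F)\to4\pi^{-2}\mathcal MF$ uniformly, in probability.
\end{enumerate}
\end{corollary}

Next we determine when the drift vanishes. The L\'evy exponent of the image is
\[
\Psi_g(u):=\frac{a_gu^2}2+\int(1-\cos uy)\,\Pi_g(dy).
\]

\begin{corollary}\label{cor2}
Suppose that $g$ has edges. Then $\sqrt n(\hF-F)\rightsquigarrow G$ if and only if
\begin{equation}\label{cancel}
\frac{t_n^4}n\to\frac{\pi^2\En_g}{4\sigma^2}
\qquad\text{and}\qquad
\E e^{iu\eps}=\exp\Big(-\frac{\sigma^2u^2}4-\frac{\sigma^2}{\En_g}\int_0^1\Psi_g(ru)\frac{dr}r\Big),\quad u\in\RR.
\end{equation}
For every $\sigma^2>0$ the second formula defines a centred law with variance $\sigma^2$ that satisfies Assumption \ref{as2}. This law is normal if and only if $g$ has no straight edge.
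\end{corollary}

Each image with edges therefore tolerates exactly one error law of given variance. It is the stationary law of a process of Ornstein--Uhlenbeck type \citep[Section 17]{Sato}. For normal errors and the indicator of a centred disc of radius $r$, the central limit theorem holds precisely when $t_n^4\sim\pi r\sqrt{1-r^2}\,n/(4\sigma^2)$. For normal errors and the indicator of a square it fails for all bandwidths in Assumption \ref{as1}.

The function $\hF$ is a weighted histogram of the residuals, yet it retains geometric information about the image.

\begin{corollary}\label{cor3}
The limits $F$ and $\mathcal L_gF$ in Corollary \ref{cor1}(1) determine $a_g$ and $\Pi_g$. Suppose that $g$ is known to be the indicator of a convex polygon in the open disc. Let its sides have lengths $L_i$ and lie on lines at distances $d_i$ from the origin, and suppose that the ratios $L_i/c(d_i)$ are known to be distinct. Then these limits determine the number of sides and all pairs $(L_i,d_i)$.
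\end{corollary}

In particular, such a triangle is determined up to congruence.

Finally, both bias terms are pure powers of $t_n$, while the random term does not depend on $t_n$. The bias can therefore be extrapolated away at no cost in asymptotic variance. This device is the generalized jackknife; see \citet{SS} for bandwidths and \citet{JW} for distribution functions of noisy data. Let $\hF^{(T)}$ denote \eqref{edf} with bandwidth $\lfloor T\rfloor$.

\begin{corollary}\label{cor4}
Let $t_nn^{-1/4}$ be bounded away from $0$ and $\infty$, and put
\[
\tilde F_n:=5\hF^{(t_n)}-2\hF^{(t_n/\sqrt2)}-2\hF^{(\sqrt2\,t_n)} .
\]
Then $\sqrt n(\tilde F_n-F)\rightsquigarrow G$ for every $g\in\mathcal G$.
\end{corollary}

\begin{remark}
The factor in \eqref{cov} is $\lim n\sum_kw_k^2$. Corollary 3.7 in the arXiv version of \citet{KBCD} has $8\pi^2/3$ in its place. This must be a slip, since $n\sum_k w_k^2\le n\max_kw_k\le4/\pi$.
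\end{remark}

\begin{remark}
The results concern a fixed image, and we claim no uniformity in $g$. Assumption \ref{as2} is stronger than the condition on the errors in \citet{KBCD}, and we have not tried to lower the exponent $18$. For smooth images and the small bandwidths used there, their remainder is sharper than ours.
\end{remark}

\appendix

\section{Proofs and technical details}\label{ApA}

The letter $C$ denotes constants that may depend on $g$, $f$ and the bounds for $p/q$. We put $N=T+1$ and fix $r_0<1$ such that the support of $g_0$ lies in $\{|x|<r_0\}$. We will use that every function $\Upsilon$ with $\Upsilon(0)=0$ and $|\Upsilon'(y)|\le C|y|$ satisfies
\begin{equation}\label{stab}
\Big|\int\Upsilon(b)\,d\lambda-\int\Upsilon(\tilde b)\,d\lambda\Big|\le C\|b-\tilde b\|\big(\|b\|+\|\tilde b\|\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

Formula \eqref{LK} asserts the weak convergence of finite measures on $\RR$. It suffices to prove it for $\chi\equiv1$ and for $\chi\in C^1_c(\RR)$. By Jackson's theorem, $g_1$ is within $C/T$ of a polynomial of degree $T$. The singular value decomposition then gives
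\begin{equation}\label{lip}
\|\mathcal P_T\R g_1-\R g_1\|^2\le CT^{-3}.
\end{equation}
In view of \eqref{stab} we may assume that $g=g_0$.

\medskip\noindent\emph{Step 1: a representation of $b_T$.}
We let $s=\cos\alpha$ range over $[-1,1]$. The functions $\R g$ and $\psi_{(l,m)}$ are invariant under $(s,\phi)\mapsto(-s,\phi+\pi)$. Integrals over $\D$ therefore become integrals over this doubled space with respect to
\[
\pi^{-2}c(s)\,ds\,d\phi=\pi^{-2}\sin^2\alpha\,d\alpha\,d\phi .
\]
Since $U_m(\cos\alpha)\sin\alpha=\sin((m+1)\alpha)$, the function $2\sin\alpha\,\mathcal P_T\R g$ is the $N$th partial sum of the sine series of $\alpha\mapsto Xg(\cos\alpha,\phi)$. Put $\alpha_x=\arccos(x\cdot\omega)$ and
\begin{equation}\label{beta}
\beta_j(\phi):=\int\cos(j\alpha_x)\,\omega\cdot Dg(dx)=-j\int\frac{\sin(j\alpha_y)}{\sin\alpha_y}\,g(y)\,dy ,
\end{equation}
where we integrated by parts. The last expression shows that the $j$th sine coefficient is $-2\beta_j/(\pi j)$. Hence, with $e_j=\int_0^{2\pi}\beta_j^2\,d\phi$,
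\begin{equation}\label{parseval}
b_T=\frac1{\pi\sin\alpha}\sum_{j>N}\frac{\beta_j(\phi)}j\sin(j\alpha),\qquad
\|b_T\|^2=\frac1{2\pi^3}\sum_{j>N}\frac{e_j}{j^2}.
\end{equation}

Let $\Gamma_N(y)=\sum_{j>N}j^{-1}\sin(jy)$. It is classical that this series converges boundedly, that
\[
|\Gamma_N(y)|\le C\min\{1,(N|\sin(y/2)|)^{-1}\},
\]
and that $\Gamma_N(y_N/N)\to\Gamma(y)$ if $y_N\to y\ne0$. Inserting the first expression in \eqref{beta} into \eqref{parseval} gives
\begin{equation}\label{rep}
b_T(s,\phi)=\frac1{2\pi c(s)}\int\big[\Gamma_N(\alpha-\alpha_x)+\Gamma_N(\alpha+\alpha_x)\big]\,\omega\cdot Dg(dx)
\end{equation}
almost everywhere, and we work with this version of $b_T$. For $|x|\le r_0$ the sum $\alpha+\alpha_x$ stays away from $0$ and $2\pi$. Also $|\alpha-\alpha_x|\ge|s-x\cdot\omega|$. Therefore
\begin{equation}\label{point}
|b_T(s,\phi)|\le\frac C{c(s)}\,I_T(s,\phi),\qquad
I_T(s,\phi):=\int\min\Big\{1,\frac1{T|s-x\cdot\omega|}\Big\}\,|Dg|(dx).
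\end{equation}
In particular, for all sufficiently small $\theta>0$,
\begin{equation}\label{rim}
T^2\int_{\{c\le\theta\}}b_T^2\,d\lambda\le C\theta .
\end{equation}

\medskip\noindent\emph{Step 2: the total mass.}
We pair $Dg$ with a smoothed copy of itself and blow up, in the spirit of \citet{Pol} and \citet{BG}. Let $\vartheta(r)=r^2e^{-r^2}$ and
\[
\kappa(y):=\int_0^\infty r\vartheta(r)\sin(ry)\,dr=\frac{\sqrt\pi}2\frac{d^3}{dy^3}e^{-y^2/4}.
\]
Using each expression in \eqref{beta} once, we obtain $\sum_j\vartheta(j\delta)e_j=\int G_\delta(x)\cdot Dg(dx)$, where
\[
G_\delta(x):=-\int g(y)\int_0^{2\pi}\frac{\omega}{\sin\alpha_y}\sum_{j\ge1}j\vartheta(j\delta)\cos(j\alpha_x)\sin(j\alpha_y)\,d\phi\,dy .
\]
Poisson summation gives $\sum_{j\ge1}j\vartheta(j\delta)\sin(ju)=\delta^{-2}\sum_{m\in\mathbb Z}\kappa((u+2\pi m)/\delta)$. We apply this with $u=\alpha_x\pm\alpha_y$. All terms but one are exponentially small, so uniformly in $|x|\le r_0$, as $\delta\to0$,
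\begin{gather*}
G_\delta(x)=\int M_\delta(x,v)\,g(x+\delta v)\,dv+o(1),\\
M_\delta(x,v):=\frac12\int_0^{2\pi}\frac\omega{\sin\alpha_y}\,\kappa\Big(\frac{\alpha_x-\alpha_y}\delta\Big)d\phi .
\end{gather*}
Here $y=x+\delta v$, and we set $M_\delta=0$ if $|y|>r_0$.

We claim that
\begin{equation}\label{decay}
|M_\delta(x,v)|\le C(1+|v|)^{-3}.
\end{equation}
This is clear for $|v|\le1$. Otherwise let $v_0=v/|v|$. The argument of $\kappa$ equals $|v|\Theta(\phi)$ with
\[
\Theta(\phi)=(v_0\cdot\omega)\int_0^1\frac{du}{c\big((x+u(y-x))\cdot\omega\big)} .
\]
The integral is at least $1$, and each of its derivatives in $\phi$ is bounded uniformly in $x$ and $y$. Hence there is a constant $\eta_0>0$ such that $|\Theta'|\ge1/2$ where $|v_0\cdot\omega|\le2\eta_0$, while $|\Theta|\ge\eta_0$ where $|v_0\cdot\omega|\ge\eta_0$. We split the integral over $\phi$ by a smooth partition of unity for these two regions. In the first we integrate by parts three times, using that $\kappa$ is the third derivative of a bounded function. In the second we use the decay of $\kappa$. This proves \eqref{decay}.

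For $|x|<r_0$ the kernel $M_\delta(x,v)$ converges to
\[
M(x,v)=\frac12\int_0^{2\pi}\frac\omega{c_\omega}\kappa\Big(\frac{v\cdot\omega}{c_\omega}\Big)d\phi
=\frac12\int_0^{2\pi}\!\!\int_0^\infty\omega\,c_\omega\vartheta(c_\omega r)\sin(v\cdot r\omega)\,r\,dr\,d\phi,
\]
where $c_\omega=c(x\cdot\omega)$. This function of $v$ is odd and integrable, so its integral vanishes. The last expression exhibits it as the Fourier transform of a continuous integrable function of $r\omega\in\RR^2$. For a unit vector $\nu$, the projection-slice theorem yields
\[
\int_\RR M(x,u\nu+u'\nu^\perp)\,du'=2\pi c_\nu\nu\int_0^\infty\vartheta(c_\nu r)\sin(ur)\,dr .
\]
We integrate over $0<u<U$ and let $U\to\infty$. By the Riemann--Lebesgue lemma,
\[
\int_{\{v\cdot\nu>0\}}M(x,v)\,dv=2\pi c_\nu\nu\int_0^\infty\vartheta(r)\frac{dr}r=\pi c_\nu\nu .
\]

By \eqref{decay} the functions $G_\delta$ are uniformly bounded. By the facts in Section \ref{secBV} they converge $|Dg|$-almost everywhere, to $\pi c(x\cdot\nu)[g]\nu$ on $J_g$ and to $0$ elsewhere. Dominated convergence gives
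\[
\delta^2\sum_{j\ge1}j^2e_j\exp(-j^2\delta^2)\to\pi\int_{J_g}[g]^2c(x\cdot\nu)\,d\Ha=2\pi^3\En_g .
\]
Since $e_j\ge0$, Karamata's Tauberian theorem \citep[Section XIII.5]{Feller} shows that $N^{-2}\sum_{j\le N}j^2e_j\to2\pi^3\En_g$. Summation by parts then gives $N^2\sum_{j>N}j^{-2}e_j\to2\pi^3\En_g$. By \eqref{parseval},
\begin{equation}\label{total}
T^2\|b_T\|^2\to\En_g .
\end{equation}

\medskip\noindent\emph{Step 3: the neighbourhood of a straight edge.}
Let $\ell=\ell(s_0,\phi_0)\in\mathfrak L_g$ and $c_0=c(s_0)$. We introduce the local coordinates
\begin{equation}\label{local}
s=s_0+c_0y_1/T,\qquad\phi=\phi_0+c_0y_2/T .
\end{equation}
Fix $(y_1,y_2)\ne0$. The integrand in \eqref{rep} tends to $0$ for $x\notin\ell$. For $x=s_0\omega_0+u\omega_0^\perp\in\ell$ we have $x\cdot\omega=s_0+uc_0y_2/T+\mathcal O(T^{-2})$, and thus $N(\alpha-\alpha_x)\to uy_2-y_1$. It follows that $b_T(s,\phi)\to W_\ell(y_1,y_2)$, boundedly on bounded sets. Furthermore $T^2\pi^{-2}c\,ds\,d\phi$ tends to $\pi^{-2}c_0^3\,dy_1\,dy_2$. Each line occurs twice in the doubled space, which accounts for the factor $2$ in \eqref{levy}.

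We have $\Gamma(y)=\int_{|r|>1}(2ir)^{-1}e^{iry}\,dr$ in $L^2(\RR)$. Let $\hat\jmath_\ell(y)=\int e^{iyu}j_\ell(u)\,du$. Plancherel's theorem, first in $y_1$ and then in $y_2$, gives
\[
\int_{\RR^2}W_\ell^2=\frac1{2\pi c_0^2}\int_{|r|>1}\int_\RR\frac{|\hat\jmath_\ell(ry_2)|^2}{4r^2}\,dy_2\,dr=\frac1{4c_0^2}\int j_\ell^2 .
\]
Hence $\int y^2\,\Pi_\ell(dy)=(2\pi^2)^{-1}c_0\int j_\ell^2=\En_g(\ell)$. Summing over the lines, we find
\begin{equation}\label{split}
\En_g=a_g+\int y^2\,\Pi_g(dy).
\end{equation}

\medskip\noindent\emph{Step 4: the remaining lines.}
For $\eta>0$ let $\mathfrak L^\eta$ be the finite set of lines with $|Dg|(\ell)>\eta$. It increases to $\mathfrak L_g$ as $\eta\to0$. Let $\Omega_{T,R}$ be the union of the boxes $\{|y_1|,|y_2|\le R\}$, in the coordinates \eqref{local}, around the parameters of these lines. We claim that
\begin{equation}\label{small}
\lim_{R\to\infty}\limsup_{T\to\infty}\sup_{(s,\phi)\notin\Omega_{T,R}}I_T(s,\phi)\le\eta .
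\end{equation}

Otherwise there are $T_i,R_i\to\infty$ and points $(s_i,\phi_i)\notin\Omega_{T_i,R_i}$ that converge to some $(s_0,\phi_0)$ and satisfy $\liminf I_{T_i}(s_i,\phi_i)>\eta$. The integrand of $I_{T_i}$ tends to $0$ off the line $\ell=\ell(s_0,\phi_0)$, so $\ell\in\mathfrak L^\eta$. The length $\delta_i$ of the vector $(s_i-s_0,\phi_i-\phi_0)$ therefore satisfies $T_i\delta_i\to\infty$. Along a subsequence, the direction of this vector converges to a unit vector $(v_1,v_2)$. For $x=s_0\omega_0+u\omega_0^\perp$ we get
\[
(s_i-x\cdot\omega_i)/\delta_i\to v_1-uv_2,
\]
which vanishes for at most one $u$. As $|Dg|$ has no atoms, the integrand tends to $0$ almost everywhere on $\ell$ as well. This contradiction proves \eqref{small}.

Now split the integral $T^2\int b_T^2(\chi(b_T)-\chi(0))\,d\lambda$ into three parts. By Step 3, the part over $\Omega_{T,R}$ converges to
\[
\sum_{\ell(s,\phi)\in\mathfrak L^\eta}\frac{2c(s)^3}{\pi^2}\int_{[-R,R]^2}W_\ell^2\,\big(\chi(W_\ell)-\chi(0)\big).
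\]
The part over $\{c\le\theta\}$ is at most $C\theta$ in absolute value, by \eqref{rim}. On the remaining set, \eqref{point} and \eqref{small} give $|b_T|\le C\eta/\theta$ for large $R$ and $T$. By \eqref{total} this part is at most $C\eta/\theta$. We let $T\to\infty$, $R\to\infty$, $\eta\to0$ and $\theta\to0$, in this order, and obtain the limit $\int y^2(\chi(y)-\chi(0))\,\Pi_g(dy)$. Together with \eqref{total} and \eqref{split} this proves \eqref{LK}. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{secA2}

Let $n$ be large and put
\[
T=t_n,\qquad\rho:=T^2/n+T^{-2},\qquad\theta:=\rho^{3/8},\qquad c_k:=c(s_k).
\]
Then $\rho\to0$, $n^{-1/2}\le\rho$, $1/q\le C\rho$ and $T/q\le C\rho^{1/2}$. The ratios $nw_k/c_k$ are bounded away from $0$ and $\infty$.

We first set aside the rays near the rim. Let $\K^*=\{k:c_k\ge\theta\}$, let $\D^*$ be the union of the corresponding cells, and let $\D^\circ=\D\setminus\D^*$. On any cell, $c^2$ varies by at most $2/q=o(\theta^2)$. Hence $c/c_k\to1$ uniformly on the cells of $\D^*$, and $c\le2\theta$ on $\D^\circ$. Comparison with integrals gives
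\begin{equation}\label{weights}
\lambda(\D^\circ)\le C\theta^3=o(\rho),\qquad
\sums w_kc_k^{-5/2}\le C,\qquad\sums w_kc_k^{-4}\le C/\theta .
\end{equation}

For a function $P$ on $\D$, let $\bar P$ be the step function equal to $P(z_k)$ on $B_k$. For $P=\sum p_{lm}\psi_{(l,m)}\in V_T$ let
\[
\|P\|_{(j)}^2:=\sum(m+1)^{2j}|p_{lm}|^2\le N^{2j}\|P\|^2 .
\]
The next two propositions are proved in Appendix \ref{ApB}.

\begin{proposition}\label{propP}
Every $P\in V_T$ satisfies
\begin{align}
\sum_{k\in\K}w_k^2P(z_k)^2&\le Cn^{-1}\|P\|^2,\label{P1}\\
\|(\bar P-P)\ind_{\D^*}\|&\le C(q\theta)^{-1}\|P\|_{(1)}\le C\rho^{1/8}\|P\|,\label{P2}\\
\sums\Big|\int_{B_k}(\bar P-P)\,d\lambda\Big|&\le Cn^{-1}\theta^{-1/2}\|P\|_{(2)},\label{P3}\\
\sum_{k\in\K}\Big|\int_{B_k}(\bar P-P)\,d\lambda\Big|&\le C\rho^{9/16}\|P\|.\label{P4}
\end{align}
\end{proposition}

\begin{proposition}\label{propS}
For $g\in\mathcal G$, the bounded function $h:=\R g$ satisfies $\|\bar h-h\|^2=o(n^{-1/2})$.
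\end{proposition}

Define
\[
H_{kj}:=w_jK_T(z_k,z_j),\qquad b_k:=\E\R\hat g(z_k)-h(z_k),\qquad\xi_k:=\sum_{j\ne k}H_{kj}\eps_j ,
\]
so that $\hat\eps_k=(1-H_{kk})\eps_k-b_k-\xi_k$. For $z=(\cos\alpha,\phi)$ we have
\begin{equation}\label{diag}
\|K_T(z,\cdot)\|^2=K_T(z,z)=\frac1{\sin^2\alpha}\sum_{j\le N}j\sin^2(j\alpha)\le\frac{N^2}{\sin^2\alpha}.
\end{equation}
Together with \eqref{P1} this gives
\begin{equation}\label{hat}
0\le H_{kk}\le C\rho/c_k,\qquad\sum_{j\in\K}H_{kj}^2\le C\rho/c_k^2 .
\end{equation}
Both bounds tend to $0$ uniformly in $k\in\K^*$. For such $k$,
\[
\mathbb P(\hat\eps_k\le t\mid\eps_j,\,j\ne k)=F(\tau_k(t)),\qquad\tau_k(t):=\frac{t+b_k+\xi_k}{1-H_{kk}} .
\]
We treat in turn the effect of the $b_k$, the effect of the fitted noise on $F(\tau_k)$, and the fluctuation around $F(\tau_k)$.

\begin{lemma}\label{lem1}
We have $\sums w_kb_k^2=\mathcal O(\rho)$ and
\[
\sup_t\Big|\sums w_k\big[F(t+b_k)-F(t)\big]-T^{-2}\mathcal L_gF(t)\Big|=o(\rho).
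\]
There is a constant $C_0$ such that $\K':=\{k\in\K^*:|b_k|\le C_0\}$ satisfies $\sum_{k\notin\K'}w_k=o(\rho)$.
\end{lemma}

\begin{proof}
Let $P=\E\R\hat g\in V_T$. For $Q\in V_T$, Proposition \ref{propS} and \eqref{P4} give
\[
\int(P-\mathcal P_Th)Q\,d\lambda=\int(\bar h-h)Q\,d\lambda+\int\bar h(\bar Q-Q)\,d\lambda=o(\rho^{1/2})\|Q\|.
\]
Thus $\|P-\mathcal P_Th\|=o(\rho^{1/2})$. By Theorem \ref{thm1} we have $\|\mathcal P_mh-h\|\le C/m$ for all $m\ge1$. Summing over dyadic blocks, we get $\|\mathcal P_Th\|_{(1)}^2\le C\log N$ and $\|\mathcal P_Th\|_{(2)}\le CT$. Consequently
\[
\|P\|_{(1)}\le C\big(\sqrt{\log q}+T\rho^{1/2}\big)\le Cq\rho^{15/16},\qquad\|P\|_{(2)}\le CT^2\rho^{1/2}.
\]
Now \eqref{P2} yields $\|(\bar P-P)\ind_{\D^*}\|\le C\rho^{9/16}$. By \eqref{lip} and \eqref{rim} we also have $\|b_T\ind_{\D^\circ}\|=o(1/T)$. Together these estimates show that
\begin{equation}\label{close}
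\|(\bar P-\bar h)\ind_{\D^*}-b_T\|=o(\rho^{1/2}).
\end{equation}
Since $\bar P-\bar h=b_k$ on $B_k$, the first assertion follows.

The space $V_T$ contains the constants, so $\int P\,d\lambda=\int\bar h\,d\lambda$. By \eqref{P3}, \eqref{weights} and $\|P-\bar h\|\le C\rho^{1/2}$,
\begin{equation}\label{mean}
\sums w_kb_k=\int_{\D^*}(\bar P-P)\,d\lambda-\int_{\D^\circ}(P-\bar h)\,d\lambda
=\mathcal O\big(\rho^{3/2}\theta^{-1/2}+\theta^{3/2}\rho^{1/2}\big)=o(\rho).
\end{equation}
Next write
\[
\Upsilon_t(y):=F(t+y)-F(t)-yf(t)=y^2\chi_t(y),\qquad\chi_t(y)=\int_0^1(1-u)f'(t+uy)\,du .
\]
The functions $\chi_t$ are uniformly bounded and uniformly Lipschitz, so the weak convergence \eqref{LK} is uniform over them. By \eqref{stab} and \eqref{close},
\[
\sums w_k\Upsilon_t(b_k)=\int\Upsilon_t(b_T)\,d\lambda+o(\rho)=T^{-2}\mathcal L_gF(t)+o(\rho)
\]
uniformly in $t$. With \eqref{mean} this gives the second assertion.

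Finally choose $C_0>1$ such that $\Pi_g$ is carried by $\{|y|\le C_0-1\}$. The same argument with $\Upsilon(y)=(|y|-C_0+1)_+^2$ gives $\sums w_k\Upsilon(b_k)=o(\rho)$. Together with \eqref{weights} this implies the last assertion.
\end{proof}

\begin{lemma}\label{lem2}
We have
\[
\sup_t\Big|\sums w_k\big[F(\tau_k(t))-F(t+b_k)\big]-f(t)\sum_{k\in\K}w_k\eps_k-\frac{4T^2}{\pi^2n}\mathcal MF(t)\Big|=o_P(\rho).
\]
\end{lemma}

\begin{proof}
Taylor's formula and Assumption \ref{as2} give, uniformly in $t$ and $k\in\K^*$,
\begin{equation}\label{taylor}
F(\tau_k(t))-F(t+b_k)=f(t+b_k)\xi_k+tf(t)H_{kk}+\tfrac12f'(t)\xi_k^2+\mathcal O(r_k),
\end{equation}
where $r_k=(\xi_k^2+H_{kk})\min\{1,|b_k|+|\xi_k|\}+H_{kk}^2$. Let $\sigma_k=\rho^{1/2}/c_k\le1$. By \eqref{hat} we have $\E\xi_k^4\le C\sigma_k^4$ and $H_{kk}\le C\sigma_k^2$. Using $\min\{1,x\}\le x^{1/4}$, H\"older's inequality, \eqref{weights} and Lemma \ref{lem1}, we find
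\begin{align*}
\E\sums w_kr_k&\le C\sums w_k\sigma_k^2\big(|b_k|^{1/4}+\sigma_k^{1/4}\big)\\
&\le C\rho\Big(\sums w_kc_k^{-16/7}\Big)^{7/8}\Big(\sums w_kb_k^2\Big)^{1/8}+C\rho^{9/8}\le C\rho^{9/8}.
\end{align*}
It remains to sum the three main terms in \eqref{taylor}.

\emph{The linear term.} For numbers $v_k$ let $P_v=\sums w_kv_kK_T(\cdot,z_k)$. Then
\begin{equation}\label{dual}
\sums w_kv_k\xi_k=\sum_{j\in\K}w_jP_v(z_j)\eps_j-\sums w_kv_kH_{kk}\eps_k .
\end{equation}
For $Q\in V_T$ we have $\int P_vQ\,d\lambda=\sums w_kv_kQ(z_k)$. Hence \eqref{P2} implies $\|P_v\|^2\le C\sums w_kv_k^2$. By \eqref{P1}, the variance of \eqref{dual} is at most $Cn^{-1}\sums w_kv_k^2$. We apply this to $\Delta(t)=\sums w_k(f(t+b_k)-f(t))\xi_k$ and to its derivative. As $f',f''\in L^2(\RR)$,
\[
\E\sup_t\Delta(t)^2\le\E\int(\Delta^2+\Delta'^2)\,dt\le Cn^{-1}\sums w_kb_k^2=\mathcal O(\rho^3).
\]
For $v\equiv1$ we have
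\[
\int(P_v-1)Q\,d\lambda=\int_{\D^*}(\bar Q-Q)\,d\lambda-\int_{\D^\circ}Q\,d\lambda=o(1)\|Q\|,
\]
so $\|P_v-1\|\to0$. Now \eqref{dual}, \eqref{P1} and \eqref{hat} give $\sums w_k\xi_k=\sum_{k\in\K}w_k\eps_k+o_P(n^{-1/2})$.

\emph{The diagonal term.} Fix $\delta>0$. For $c_k\ge\delta$ we have uniformly $w_k\sim4c_k/(\pi n)$ and, by \eqref{diag}, $K_T(z_k,z_k)\sim T^2/(4c_k^2)$. The other indices form a fraction $\mathcal O(\delta^2)$ of $\K$ and satisfy $w_kH_{kk}\le CT^2/n^2$. Letting $\delta\to0$ shows that
\begin{equation}\label{trace}
\sums w_kH_{kk}\sim\sum_{k\in\K}w_kH_{kk}\sim\frac{4T^2}{\pi^2n}.
\end{equation}

\emph{The quadratic term.} Let $\zeta=\sum_{j\in\K}w_j\eps_jK_T(\cdot,z_j)\in V_T$, so that $\xi_k=\zeta(z_k)-H_{kk}\eps_k$. The quadratic form $\|\zeta\|^2=\sum_{j,k}w_jw_kK_T(z_j,z_k)\eps_j\eps_k$ has mean $\sigma^2\sum_kw_kH_{kk}$. By \eqref{P1} its variance is at most
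\[
C\sum_{j,k}w_j^2w_k^2K_T(z_j,z_k)^2\le Cn^{-1}\sum_kw_kH_{kk}=\mathcal O(\rho^3).
\]
Further, $\E\zeta(z)^2\le C\rho/c^2$ by \eqref{P1} and \eqref{diag}, so $\E\|\zeta\ind_{\D^\circ}\|^2\le C\rho\theta$. We also have $\|(\bar\zeta-\zeta)\ind_{\D^*}\|\le C\rho^{1/8}\|\zeta\|$ and $\sums w_kH_{kk}^2\le C\rho^2$. Therefore
\[
\sums w_k\xi_k^2=\|\zeta\|^2+o_P(\rho)=\sigma^2\frac{4T^2}{\pi^2n}+o_P(\rho).
\]
Inserting the three sums into \eqref{taylor} proves the lemma.
\end{proof}

The fluctuations are controlled by mixed moments. Let $\mu$ be the standard Cauchy distribution. For an interval $I$, bounded or not, put
\[
X_k(I):=\ind\{\hat\eps_k\in I\}-\mathbb P(\hat\eps_k\in I\mid\eps_j,\,j\ne k).
\]

\begin{lemma}\label{lem3}
Let $r\le4$, let $k_1,\dots,k_r\in\K'$ be distinct, and let $m_1,\dots,m_r\in\{1,2,3,4\}$. Then
\[
\Big|\E\prod_{i\le r}X_{k_i}(I)^{m_i}\Big|\le C\mu(I)^r .
\]
If $r\ge2$ and $m_1=m_2=1$, the bound may be multiplied by $\sum_{i\ne j}H_{k_ik_j}^2$.
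\end{lemma}

\begin{proof}
Write $\br x=1+|x|$. We condition on all errors except $x=(\eps_{k_1},\dots,\eps_{k_r})$. Let
\[
A=(H_{k_ik_j})_{i,j\le r},\qquad u_i=b_{k_i}+\sum_{j\notin\{k_1,\dots,k_r\}}H_{k_ij}\eps_j .
\]
By \eqref{hat} we have $|A_{ij}|\le1/8$. The definition of $\K'$ and the Marcinkiewicz--Zygmund inequality give $\E\br u^8\le C$. The $r$ residuals form the vector $y-u$, where $y=(\mathrm{Id}-A)x$. In the variables $y$, the conditional expectation of the product is
\[
\Phi(A)=\frac1{\det(\mathrm{Id}-A)}\int_{\RR^r}\prod_{i\le r}\Big[\big(\ind_I(y_i-u_i)-p_i\big)^{m_i}f(x_i)\Big]dy,
\]
where $x=(\mathrm{Id}-A)^{-1}y$ and
\[
p_i=\frac1{1-A_{ii}}\int_If\Big(\frac{t+u_i+\sum_{j\ne i}A_{ij}x_j}{1-A_{ii}}\Big)dt .
\]

We now regard the off-diagonal entries of $A$ as variables in $[-1/8,1/8]$. The indicators do not depend on them. The norms $|x|$ and $|y|$ are comparable, and the first two derivatives of $x$ with respect to $A$ are $\mathcal O(|y|)$. Since $\br{t+a}^{-2}\le\br a^2\br t^{-2}$, the derivatives of order $d\le2$ satisfy
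\[
|\partial^d_Ap_i|\le C\br y^d\min\{1,\mu(I)\br u^2\br y^2\},\qquad
\Big|\partial^d_A\prod_if(x_i)\Big|\le C\br y^{d-18}.
\]
The integrand and its first two derivatives are thus bounded by
\[
C\br y^{-16}\prod_{i\le r}\big(\ind_I(y_i-u_i)+\mu(I)\br u^2\br y^2\big)
\le C\prod_{i\le r}\br{y_i}^{-2}\big(\ind_I(y_i-u_i)+\mu(I)\br u^2\big).
\]
Hence $\Phi$ and its first two derivatives are at most $C\mu(I)^r\br u^8$. Taking expectations proves the first assertion.

Suppose that $m_1=1$ and that the off-diagonal entries in the first column of $A$ vanish. In the variables $x$, only the first of the $r$ centred indicators then depends on $x_1$, and its integral against $f(x_1)\,dx_1$ is zero. So $\Phi(A)=0$. The same holds for the second column if $m_2=1$. Multiply the off-diagonal entries of these two columns by $v_1$ and $v_2$, respectively. Then $\Phi(A)$ is the integral of $\partial_{v_1}\partial_{v_2}\Phi$ over $[0,1]^2$, which gives the additional factor.
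\end{proof}

\begin{lemma}\label{lem4}
We have
\[
\sup_t\Big|\sum_{k\in\K'}w_k\big[\ind\{\hat\eps_k\le t\}-F(\tau_k(t))-\ind\{\eps_k\le t\}+F(t)\big]\Big|=o_P(\rho).
\]
\end{lemma}

\begin{proof}
Let $Z(I)=\sum_{k\in\K'}w_kX_k(I)$, and write $X_k(t)$ and $Z(t)$ when $I=(-\infty,t]$. Define $X_k^0$ and $Z^0$ in the same way from the true errors. We have to bound $\sup_t|Z(t)-Z^0(t)|$. By \eqref{hat} and \eqref{weights},
\begin{equation}\label{frob}
\sum_{k,j\in\K'}w_kw_jH_{kj}^2\le C\rho/n .
\end{equation}

First fix $t$. Conditioning on the other errors shows that
\[
\E(X_k(t)-X_k^0(t))^2\le\E|F(\tau_k(t))-F(t)|\le C\big(H_{kk}+|b_k|+\E|\xi_k|\big).
\]
The weighted sum of the right side over $\K'$ is $\mathcal O(\rho^{1/2})$. For $j\ne k$ we have $\E X_kX_j^0=\E X_k^0X_j^0=0$, while $\E X_kX_j$ is covered by Lemma \ref{lem3}. With \eqref{frob} this gives
\begin{equation}\label{second}
\E(Z(t)-Z^0(t))^2\le C(\rho^{1/2}+\rho)/n\le C\rho^{5/2}.
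\end{equation}

Next expand $Z(I)^4$ and group the terms by the number $r$ of distinct indices. If $r\ge3$, at least two indices occur only once. Lemma \ref{lem3} and \eqref{frob} yield
\[
\E Z(I)^4\le C\Big(\frac{\mu(I)}{n^3}+\frac{\mu(I)^2}{n^2}+\frac{\mu(I)^3\rho}{n^2}+\frac{\mu(I)^4\rho}n\Big).
\]
Since $1/n\le\rho^2$, it follows that
\begin{equation}\label{fourth}
\E Z(I)^4\le C\rho^4\mu(I)^{3/2}\qquad\text{if }\rho^2\le\mu(I)\le2\rho^{2/5}.
\end{equation}

Let the grid of level $j$ divide $\RR$ into $2^j$ half-open intervals of equal $\mu$-measure. Choose $j_0$ and $j_1$ with $2^{-j_0}\in[\rho^{2/5},2\rho^{2/5})$ and $2^{-j_1}\in[\rho^2,2\rho^2)$. By \eqref{second}, the maximum of $|Z-Z^0|$ over the grid points of level $j_0$ has second moment $\mathcal O(\rho^{21/10})$. By \eqref{fourth}, for $j_0\le j\le j_1$ the maximum of $|Z(I)|$ over the intervals of level $j$ has $L^4$-norm at most $C\rho2^{-j/8}$. The sum of these bounds is $o(\rho)$. Finally, if $I'$ is a subinterval of an interval $I$ of level $j_1$, monotonicity gives
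\[
|Z(I')|\le|Z(I)|+C\mu(I)\sum_{k\in\K'}w_k(1+|b_k+\xi_k|)^2=|Z(I)|+\mathcal O_P(\rho^2),
\]
uniformly in $I$ and $I'$. The largest oscillation of $Z$ within an interval of level $j_0$ is therefore $o_P(\rho)$. The same holds for $Z^0$, which is the special case $H=0$, $b_k=0$. This proves the lemma.
\end{proof}

The indices outside $\K'$ have total weight $o(\rho)$. Up to this error, $\hF(t)-\sum_kw_k\ind\{\eps_k\le t\}$ equals
\[
Z(t)-Z^0(t)+\sums w_k\big[F(\tau_k(t))-F(t+b_k)\big]+\sums w_k\big[F(t+b_k)-F(t)\big].
\]
Theorem \ref{thm2} now follows from Lemmas \ref{lem4}, \ref{lem2} and \ref{lem1}. \qed

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor4}}

We have $\max_kw_k\le4/(\pi n)$ and
\[
n\sum_kw_k^2\to\frac{16}{\pi^2}\int_0^1(1-s^2)\,ds=\frac{32}{3\pi^2}.
\]
The weighted empirical process $\sqrt n\sum_kw_k[\ind\{\eps_k\le\cdot\}-F]$ is therefore asymptotically tight \citep[Section 2.2]{Koul}. Lindeberg's theorem identifies the finite-dimensional limits, so
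\[
\sqrt n\sum_kw_k\big[\ind\{\eps_k\le\cdot\}-F+\eps_kf\big]\rightsquigarrow G .
\]
Corollary \ref{cor1} follows from this and Theorem \ref{thm2}. For Corollary \ref{cor4} we apply the theorem to each of the three bandwidths. All remainders are $o_P(n^{-1/2})$. The random term receives the coefficient $5-2-2=1$, and each bias term receives the coefficient $5-2\cdot\frac12-2\cdot2+o(1)=o(1)$. \qed

\subsection{Proof of Corollary \ref{cor2}}

Let $\varphi_\eps(u)=\E e^{iu\eps}$. The functions $\mathcal MF$ and $\mathcal L_gF$ vanish at infinity and have integrable derivatives. Since $\Pi_g$ is symmetric,
\begin{equation}\label{fourier}
\begin{aligned}
\int e^{iut}(\mathcal MF)'(t)\,dt&=-u\varphi_\eps'(u)-\tfrac12\sigma^2u^2\varphi_\eps(u),\\
\int e^{iut}(\mathcal L_gF)'(t)\,dt&=-\Psi_g(u)\varphi_\eps(u).
\end{aligned}
\end{equation}
As $u\to0$ these expressions are asymptotic to $\sigma^2u^2/2$ and $-\En_gu^2/2$. Hence neither $\mathcal MF$ nor $\mathcal L_gF$ vanishes identically.

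We apply Corollary \ref{cor1} along subsequences. It shows that $\sqrt n(\hF-F)\rightsquigarrow G$ if and only if every limit point $\gamma$ of $t_n^2/\sqrt n$ in $[0,\infty]$ is positive and finite and satisfies
\[
4\pi^{-2}\gamma^2\mathcal MF+\mathcal L_gF=0 .
\]
The behaviour of \eqref{fourier} at $u=0$ forces $4\pi^{-2}\gamma^2=\En_g/\sigma^2$. For this $\gamma$ the equation is equivalent to
\[
u\varphi_\eps'(u)=-\Big(\frac{\sigma^2u^2}2+\frac{\sigma^2}{\En_g}\Psi_g(u)\Big)\varphi_\eps(u).
\]
The only solution with $\varphi_\eps(0)=1$ is the one in \eqref{cancel}.

The function $\int_0^1\Psi_g(ru)\,dr/r$ is a symmetric L\'evy exponent whose L\'evy measure has bounded support. The law in \eqref{cancel} is therefore the convolution of $N(0,\sigma^2/2)$ with a centred law that has moments of all orders. Such a law satisfies Assumption \ref{as2}. Its variance is $\sigma^2$, and its fourth cumulant is $\sigma^2(4\En_g)^{-1}\int y^4\,\Pi_g(dy)$. So it is normal if and only if $\Pi_g=0$. By Theorem \ref{thm1} this means that $\mathfrak L_g$ is empty. \qed

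\subsection{Proof of Corollary \ref{cor3}}

By \eqref{fourier}, $F$ and $\mathcal L_gF$ determine $\Psi_g$ near $0$. They thus determine all moments of the symmetric, compactly supported measure $a_g\delta_0+y^2\,\Pi_g(dy)$, and hence the measure itself.

Now let $g$ be the indicator of a convex polygon, and put $x_i=L_i/c(d_i)$. On the line $\ell_i$ of the $i$th side, $\pm j_{\ell_i}$ is the indicator of an interval of length $L_i$, say with midpoint $u_i$. By \eqref{profile},
\[
W_{\ell_i}(y_1,y_2)=\pm x_iW_0(y_1-u_iy_2,L_iy_2),\qquad W_0(y_1,y_2):=\frac1{2\pi}\int_{-1/2}^{1/2}\Gamma(uy_2-y_1)\,du .
\]
The function $W_0$ is bounded, square integrable and not zero. For $r=1,2,\dots$ we obtain
\[
\int y^{2r}\,\Pi_g(dy)=\frac2{\pi^2}\Big(\int_{\RR^2}W_0^{2r}\Big)\sum_ic(d_i)^2x_i^{2r-1}.
\]
These power sums determine the finitely supported measure $\sum_ic(d_i)^2\delta_{x_i}$ on $(0,\infty)$. Since the $x_i$ are distinct, they determine the pairs $(x_i,c(d_i))$, and so the pairs $(L_i,d_i)$. \qed

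\section{Auxiliary results}\label{ApB}

We keep the notation of Section \ref{secA2}. Note that $N/(q\theta)\le C\rho^{1/8}\to0$.

\subsection{Proof of Proposition \ref{propP}}

The function $Q(\alpha,\phi)=\sin\alpha\,P(\cos\alpha,\phi)$ is a trigonometric polynomial of degree at most $N$ in each variable. Its $L^2$-norm on the torus is a constant multiple of $\|P\|$. Cut the torus into squares $S$ of side $2\pi/N$. The Sobolev embedding $H^2\subset L^\infty$ on each square and Bernstein's inequality in $L^2$ give
\[
\sum_S\sup_SQ^2\le CN^2\|P\|^2 .
\]
Let $Q_k=Q(\arccos s_k,\phi_k)$, so that $w_k|P(z_k)|\le C|Q_k|/n$. Each square contains at most $Cn/N^2$ design points, which proves \eqref{P1}.

Since $|ds|=c\,|d\alpha|$, each square contains at most $C(1+q\theta/N)p/N\le C\theta n/N^2$ design points with $k\notin\K^*$. There are at most $C\theta^2n$ such points in total. By the Cauchy--Schwarz inequality,
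\begin{equation}\label{layer}
\sum_{k\notin\K^*}w_k|P(z_k)|\le Cn^{-1}(\theta^2n)^{1/2}(\theta n)^{1/2}\|P\|=C\theta^{3/2}\|P\| .
\end{equation}

The derivatives $U_m'$ and $U_m''$ are orthogonal on $[-1,1]$ with the weights $c^3$ and $c^5$, respectively, and
\[
\int U_m'^2c^3=m(m+2)\int U_m^2c,\qquad\int U_m''^2c^5=(m-1)(m+3)\int U_m'^2c^3 .
\]
As $|l|\le m$, the derivatives of $P$ with respect to $(s,\phi)$ satisfy
\begin{equation}\label{deriv}
\big\|c\,|\nabla P|\big\|\le C\|P\|_{(1)},\qquad\big\|c^2|\nabla^2P|\big\|\le C\|P\|_{(2)} .
\end{equation}

Let $k\in\K^*$, and let $[\,\cdot\,]_k$ be the mean over $B_k$ with respect to $\lambda$. The sides of $B_k$ are of order $1/q$, and the density of $\lambda$ varies on $B_k$ by a bounded factor. The Sobolev and Poincar\'e inequalities give
\[
\sup_{B_k}|P-P(z_k)|^2\le C\big[q^{-2}|\nabla P|^2+q^{-4}|\nabla^2P|^2\big]_k .
\]
We multiply by $w_k$ and sum. Using \eqref{deriv}, the bound $c\ge\theta/2$ on $\D^*$ and $\|P\|_{(2)}\le q\theta\|P\|_{(1)}$, we obtain \eqref{P2}.

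Because $z_k$ is the centre of mass of $B_k$, the difference $P(z_k)-[P]_k$ does not change when an affine function is subtracted from $P$. The same two inequalities therefore give
\[
|P(z_k)-[P]_k|^2\le Cq^{-4}\big[|\nabla^2P|^2\big]_k .
\]
By the Cauchy--Schwarz inequality and \eqref{deriv}, the left side of \eqref{P3} is at most
\[
Cq^{-2}\Big(\sums w_kc_k^{-4}\Big)^{1/2}\|P\|_{(2)} .
\]
With \eqref{weights} this proves \eqref{P3}.

The bound in \eqref{P3} is at most $C\rho^{13/16}\|P\|$. By \eqref{layer} and \eqref{weights}, the cells of $\D^\circ$ add at most $C\theta^{3/2}\|P\|=C\rho^{9/16}\|P\|$. This proves \eqref{P4}. \qed

\subsection{Proof of Proposition \ref{propS}}

We treat $g_1$ and $g_0$ separately. We have $\R g_1(s,\phi)=\frac12\int_{-1}^1g_1(s\omega+uc(s)\omega^\perp)\,du$. On $B_k$ this differs from its value at $z_k$ by at most $C(1/q+|c-c_k|)\le C/(qc_k)$. The squared $L^2$-error is therefore at most $Cq^{-2}n^{-1}\sum_kc_k^{-1}=\mathcal O(1/n)$.

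For $g_0$, let $S_k=\{x:|x\cdot\omega(\phi_k)-s_k|\le C_1/q\}$. We choose $C_1$ so large that $S_k$ contains the $1/q$-neighbourhood of every chord of the disc with parameter in $B_k$. We claim that
\begin{equation}\label{osc}
\sup_{z\in B_k}|Xg_0(z)-Xg_0(z_k)|\le3|Dg_0|(S_k).
\end{equation}
If $g_0$ is smooth, then
\[
|\partial_sXg_0|\le\int|\nabla g_0(s\omega+u\omega^\perp)|\,du,\qquad
|\partial_\phi Xg_0|\le\int|\nabla g_0(s\omega+u\omega^\perp)|\,|u|\,du .
\]
In the second bound we used that the derivative along the line integrates to zero. The map $(s,u)\mapsto s\omega+u\omega^\perp$ is an isometry. The map $(\phi,u)\mapsto s\omega+u\omega^\perp$ has Jacobian $|u|$ and takes each nonzero value at most twice. Moving first in $s$ and then in $\phi$, we bound the left side of \eqref{osc} by three times the integral of $|\nabla g_0|$ over the union of the chords. For general $g_0$ we apply this to its mollifications. They converge boundedly and $\Ha$-almost everywhere, so their integrals converge on every line. This proves \eqref{osc}.

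Since $Xg_0$ vanishes for $s\ge r_0$, it follows that
\[
|\R g_0-\R g_0(z_k)|\le C\big(|Dg_0|(S_k)+1/q\big)\quad\text{on }B_k .
\]
If two points $x,y$ of the disc lie in $S_k$, then $|(x-y)\cdot\omega(\phi_k)|\le2C_1/q$. This holds for at most $C\min\{q,|x-y|^{-1}\}$ of the $p$ angles. For each angle, the number of strips containing $x$ is bounded. Hence
\[
\sum_{k\in\K}w_k|Dg_0|(S_k)^2\le\frac{Cq}n\iint\min\Big\{1,\frac1{q|x-y|}\Big\}\,|Dg_0|(dx)\,|Dg_0|(dy).
\]
The measure $|Dg_0|$ has no atoms, so the double integral tends to $0$ by dominated convergence. As $q/n=\mathcal O(n^{-1/2})$, the proof is complete. \qed

\end{document}
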